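# The Cost of Angular Subspace Hashing: Sharp Distortion Asymptotics and a Quadratic Lower Bound for Exact Hashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing by angular distance is a basic tool for nearest subspace search. Dense random signatures separate two subspaces of $\mathbb R^n$ with probability exactly equal to their distance, but take time quadratic in $n$. Random angular projection reads only $m$ projections, takes time linear in $n$, and approaches the same probability as $m\to\infty$. This paper shows how far this trade-off can be improved for hashes computed by algebraic computation trees. First, when $m\to\infty$ and $m=o(n)$, the least distortion of the angular distance achievable from $m$ projections is $1+(1+o(1))/(4m)$, even if the projections are adaptive. A chi-square threshold attains it. Second, for $n\ge10$, a hash that is exact on all subspaces of dimension at most $n/2$ needs at least $\lfloor n^2/4\rfloor-1$ operations in the worst case to encode a single line, although that input has only $n$ coordinates. The second bound follows from a rigidity theorem for the decision boundaries of exact hashes.

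**Keywords:** Nearest Subspace Search, Locality Sensitive Hash, Angular Distance, Lower Bound

## 1 Introduction

A set of face images or consecutive video frames is often summarized by a linear subspace, whose dimension may vary from item to item. Recognition and retrieval then require a search among subspaces. In a high-dimensional ambient space, encoding the query can be a large part of the cost of that search.

Locality sensitive hashing (LSH) replaces each item with a short random code. For vectors, the sign of one random projection separates two inputs with probability exactly proportional to their angle, and takes linear time [8]. The standard lower bounds for LSH [1, 18] restrict the collision probabilities that a hash can have. They do not restrict the time needed to evaluate it.

For subspaces, Basri et al. [2] reduced the search to one among projection matrices. The binary signatures (BSS) of Ji et al. [15] apply dense sign projections to these matrices. At angular distance $\delta$ they collide with probability exactly $1-\delta$, and one bit costs order $n^2$ operations even for a line. Wang et al. [20] introduced random angular projection (RAP), which uses $m$ rank-one measurements instead. They obtain collision probability approximately $1-\delta$ for large $m$, with no rate. Other hashes threshold the angle to a random line [21], the projection of a line onto a random subspace [12], or a bilinear rank-one measurement [11]. These works leave open how accurate $m$ measurements can be, and whether any fast hash can be exact.

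In this paper we answer both questions for hashes computed by algebraic computation trees, a model that contains BSS and RAP. With $m$ projections, where $m\to\infty$ and $m=o(n)$, the optimal distortion is $1+(1+o(1))/(4m)$. A hash that is exact in all dimensions up to $n/2$ needs $\Omega(n^2)$ worst-case time on lines, whether or not it uses projections. To our knowledge, no superlinear lower bound on the evaluation time of a subspace hash was known.

Several of our tools have earlier sources. Cheeger and Kleiner [9] classified the cuts of an $L^1$ embedding through equality in the triangle inequality, in the Heisenberg group. Counting algebraically independent constants is the method of Motzkin and Belaga [7, Ch. 5]. Our rigidity theorem is in the spirit of Gleason's theorem [14] and of the ordinal versions studied by Lehrer and Shmaya [17], but it starts from only one sign per subspace.

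## 2 Hashing from Angular Projections

### 2.1 Angular Distance and Distortion

Let $G_d$ be the set of $d$-dimensional subspaces of $\mathbb R^n$, with $d\ge1$. Let $\Pi_S$ be the orthogonal projector onto $S$, and put $\Pi_S^\perp=I-\Pi_S$. The angular distance [15] and the angular projection [20] are
$$\operatorname{dist}(S,T)=\frac1\pi\arccos\frac{\operatorname{tr}(\Pi_S\Pi_T)}{\sqrt{\dim S\,\dim T}},\qquad \alpha_v(S)=v^\top\Pi_Sv. \tag{1}$$

**Definition 1 (Subspace Hash).** *A hash function $h$ assigns a sign $\pm1$ to each subspace. On each $G_d$ it is computed from an arbitrary orthonormal basis by a finite algebraic computation tree [3]. A step loads a real constant, applies one of $+,-,\times,\div,\sqrt{\ }$, or branches on a sign. A hash family is a Borel probability distribution on such trees and their constants.*

Drawing the constants is free, and the size of the trees is unrestricted.

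**Definition 2 (Distortion).** *A family has distortion at most $\Delta$ on a set of subspaces if, for some $\kappa>0$ and all $S,T$ in the set,*
$$\kappa\operatorname{dist}(S,T)\le\Pr[h(S)\ne h(T)]\le\Delta\kappa\operatorname{dist}(S,T). \tag{2}$$
*It is exact, with scale $\kappa$, if $\Delta=1$.*

BSS is exact on all subspaces, with $\kappa=1$. A related notion of distortion, for similarities, is studied in [10].

### 2.2 Optimal Distortion

A family *uses $m$ projections* if it sees $S$ only through $\dim S$ and at most $m$ values $\alpha_v(S)$. Each direction $v$ may depend on the earlier values. RAP is a nonadaptive example. For a standard Gaussian vector $g\in\mathbb R^m$, put
$$\gamma_m=\frac{\mathbf E\|g\|}{\sqrt m}=1-\frac1{4m}+O(m^{-2}).$$

**Theorem 1.** *For $1\le d\le n/2$, every family that uses $m$ projections has distortion at least $\frac d{d+1}\gamma_m^{-1}$ on $G_d$. Its distortion on all subspaces is therefore at least $(1-2/n)\gamma_m^{-1}$.*

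The bound is witnessed by nearby pairs of subspaces. A simple hash matches it to first order, at all distances and in all dimensions.

**Definition 3 (Chi-Square Threshold).** *For independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^n$, let*
$$h(S)=\operatorname{sgn}\Big(\sum_{i=1}^m\alpha_{g_i}(S)-m\dim S\Big). \tag{3}$$

**Theorem 2.** *There are absolute constants $C_0,m_0$ such that, for $m\ge m_0$, every $n$, and all distinct subspaces $S,T$ of any dimensions, the hash (3) satisfies*
$$1-\frac1{4m}-\frac{C_0}{m^2}\le\frac{\Pr[h(S)\ne h(T)]}{\operatorname{dist}(S,T)}\le1+\frac{C_0}{m^2}. \tag{4}$$

All proofs are in the supplementary material below. By (4), as $\epsilon\to0$, a total of $(1+o(1))/(4\epsilon)$ projections per bit suffices to separate distance $\delta$ from distance $(1+\epsilon)\delta$ for every $\delta$ at once. Independent bits of (3) need fresh projections, whereas RAP shares its projections among the bits.

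**Example 1.** *Let $S,T\in G_d$ approach each other. If all their principal angles are equal, the ratio in (4) becomes $1-\frac1{6dm}+O(m^{-2})$. If only one angle is nonzero, it becomes $1-\frac1m\left(\frac14-\frac1{12d}\right)+O(m^{-2})$. Both values follow from (8) and (9) below.*

## 3 Exact Locality Sensitive Subspace Hashing

Theorem 1 leaves room for an exact hash built from fast transforms or other structured operations. The obstacle to such a hash comes from comparing subspaces of different dimensions.

**Example 2.** *Two orthogonal lines are at distance $1/2$, and each is at distance $1/4$ from the plane they span. The triangle inequality is tight. Hence, when an exact hash gives the two lines the same sign, it almost surely gives the plane that sign too.*

This constraint fixes the shape of the decision boundary. Since $h$ is semialgebraic, $G_d$ has a finite stratification into connected analytic semialgebraic manifolds on each of which $h$ is constant [6, Ch. 9].

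**Definition 4 (Wall).** *A wall is a stratum of codimension one across which $h$ changes sign. At a point $S$ of a wall, $N_S$ is the unit normal pointing to the positive side. The equation of a wall in $G_1$ is the irreducible homogeneous polynomial, unique up to scale, that vanishes on it.*

Tangent vectors at $S$, including $N_S$, are linear maps $S\to S^\perp$. We view them as $n\times n$ matrices with the Frobenius inner product.

**Theorem 3.** *Let $5\le d\le n/2$, and let a family be exact on the subspaces of dimension at most $d$. Almost surely, each wall in $G_d$ has a symmetric matrix $A$ such that:*

1. *$N_S$ is a nonzero multiple of $\Pi_S^\perp A\Pi_S$ at almost every point of the wall, so $\operatorname{tr}(A\Pi_S)$ is constant on the wall;*
2. *$x^\top Ax$ is the equation of a wall in $G_1$.*

So each wall lies in a level set of a weighted sum of angular projections, and the same weighted sum reappears on lines. Exactness also forces $A$ to carry many independent parameters.

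**Theorem 4.** *Let $5\le d\le n/2$, and let a family be exact, with scale $\kappa$, on the subspaces of dimension at most $d$.*

1. *With probability at least $\kappa/2$, there is a line on which the tree for $h$ takes at least $d(n-d)-1$ steps.*
2. *A tree that computes $b$ independent draws from the family on lines contains, in expectation, at least $\frac\kappa2 b\,(d(n-d)-1)$ distinct constants.*

At $d=\lfloor n/2\rfloor$ the first bound is $\lfloor n^2/4\rfloor-1$. The second shows that the $O(bn^2)$ storage of BSS is optimal for fixed $\kappa$. Its $O(bn^2)$ time is also optimal among encoders that perform the same arithmetic on every input. Table 1 summarizes the results.

**Table 1.** Distortion $\Delta$ on all subspaces, and worst-case time $t$ for one bit on a line.

| | BSS [15] | Any exact family | Hash (3) | Any $m$ projections, including RAP [20] |
|---|---|---|---|---|
| $\Delta$ | $1$ | $1$ | $\le1+\frac1{4m}+O(m^{-2})$ | $\ge1+\frac1{4m}-O(m^{-2}+n^{-1})$ |
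| $t$ | $O(n^2)$ | $\Omega(n^2)$ | $O(mn)$ | $O(mn)$ for RAP |

Exactness is needed in Theorem 4. If additive error $\epsilon$ is allowed, a tree of exponential size can round a line to a grid and look up its BSS bit in $O(n\log(n/\epsilon))$ steps.

## 4 Conclusions

We have found two limits on angular subspace hashing by algebraic computation trees. With $m$ projections, for $m\to\infty$ and $m=o(n)$, the best distortion is $1+(1+o(1))/(4m)$. Removing the distortion in all dimensions requires quadratic worst-case time, even on lines. The second proof uses comparisons between different dimensions, and it does not decide whether a hash that is exact only on lines can be faster.

## Supplementary Material

We use the following standard facts about semialgebraic sets [6]. Quantifiers can be eliminated without enlarging the field of coefficients. Zariski closure preserves dimension. A connected analytic semialgebraic manifold has an irreducible complex Zariski closure. Removing a closed semialgebraic set of codimension at least two does not disconnect a manifold.

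### A. The Distribution of Normals

Fix $1\le d\le n/2$ and put $k=d(n-d)=\dim G_d$. For $g\in O(n)$, let $S_g$ be the span of the first $d$ columns. The frame $g$ identifies the tangent space at $S_g$ with $\mathbb R^{(n-d)\times d}$. Write $dg$ for Haar probability measure.

Define a measure $\mu_h$ on pairs $(g,N)$ as follows. Choose $S$ by surface measure on the walls, divided by the volume of $G_d$. Choose $g$ uniformly subject to $S_g=S$, and let $N$ be $N_S$ written in that frame. Up to null sets, the union of the walls and its normals are semialgebraic in the constants of the tree. Hence $\mu=\mathbf E\mu_h$ is well defined.

**Lemma 1.** *Suppose that (2) holds on $G_d$, and put $c=\kappa\sqrt{2/d}/\pi$. For every $X\in\mathbb R^{(n-d)\times d}$ and every continuous $\psi\ge0$,*
$$c\|X\|_F\int\psi\,dg\le\int\psi(g)\,|\langle X,N\rangle|\,d\mu\le\Delta c\|X\|_F\int\psi\,dg. \tag{5}$$

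*Proof.* Put
$$\hat X=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad f(g)=\mathbf 1[h(S_g)=1],\qquad f_t(g)=\frac{f(ge^{t\hat X})-f(g)}t.$$
The flow $g\mapsto ge^{t\hat X}$ preserves $dg$. By the divergence theorem, the distributional derivative of $f$ along this flow is $\nu=\langle X,N\rangle\mu_h$. We regard $\nu$ as a measure in $g$, since $g$ determines $N$ for fixed $h$.

The measure $f_t\,dg$ is an average of translates of $\nu$. It therefore converges weakly to $\nu$ as $t\downarrow0$, and its total variation is at most that of $\nu$. Every weak limit of $|f_t|\,dg$ dominates $|\nu|$ and has no larger mass. Thus $|f_t|\,dg\to|\nu|$.

The principal angles between $S_g$ and $S_{ge^{t\hat X}}$ are $t$ times the singular values of $X$. Their distance is therefore $t\sqrt{2/d}\,\|X\|_F/\pi+o(t)$. By (2),
$$c\|X\|_F-o(1)\le\mathbf E|f_t(g)|\le\Delta c\|X\|_F+o(1)$$
uniformly in $g$. Fatou's lemma shows that the mass of $|\nu|$ has finite expectation. This mass dominates $\int|f_t|\,dg$, so dominated convergence gives (5). ∎

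**Lemma 2.** *Suppose that the family is exact on $G_d$, and fix a countable field $\mathbb K_0\subset\mathbb R$. Almost surely, the following holds at almost every wall point $S$. The matrix $N_S$ has rank $d$, and the entries of $\Pi_S$ together with the ratios of entries of $N_S$ have transcendence degree $2k-1$ over $\mathbb K_0$.*

*Proof.* By Aleksandrov's uniqueness theorem (see [5]), a finite even measure on a sphere is determined by the integrals of $|\langle X,\cdot\rangle|$ for all $X$. Apply this to (5) with $\Delta=1$, for each $\psi$. The symmetrization of $\mu$ under $N\mapsto-N$ is then a multiple of $dg$ times the uniform measure.

Consequently $\mu$ gives no mass to any null set of pairs $(S,[N_S])$, where brackets denote the matrix up to scale. These pairs form a variety of dimension $2k-1$ defined over $\mathbb Q$. The pairs that violate the conclusion lie in countably many subvarieties of smaller dimension, which form a null set. ∎

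### B. Proof of Theorem 1

We first show that $\operatorname{rank}N_S\le m$ on every wall. We may assume $m<d$. Let $S_j\to S$ from the positive side. Let $V_j$ be an $m$-dimensional space containing the directions queried on input $S_j$, and pass to a subsequence with $V_j\to V$.

Let $Z$ be a skew-symmetric matrix that vanishes on $V$, and put $Z_j=\Pi_{V_j}^\perp Z\Pi_{V_j}^\perp$, so $Z_j\to Z$. The rotation $e^{tZ_j}$ fixes every queried direction. The answers are therefore unchanged, and $h(e^{tZ_j}S_j)=1$ for all $t$. It follows that $e^{tZ}S$ never enters the open negative side of the wall. Hence $\langle Z,N_S\rangle=0$.

Since $Z$ was arbitrary, $\Pi_V^\perp(N_S-N_S^\top)\Pi_V^\perp=0$. This gives
$$2\operatorname{rank}N_S=\operatorname{rank}(N_S-N_S^\top)\le2m.$$

Now let $u\in\mathbb R^d$ and $w\in\mathbb R^{n-d}$ be independent standard Gaussian vectors. The quantity $\mathbf E\|Nu\|$ is a symmetric concave function of the squared singular values of $N$. These sum to one, and at most $m$ are nonzero, so $\mathbf E\|Nu\|\le\gamma_m$.

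Take $\psi=1$ in (5), and let $|\mu|$ be the total mass of $\mu$. Average the left inequality over $X=wu^\top$, and the right inequality over a standard Gaussian matrix $X$. This gives
$$c\sqrt k\,\gamma_d\gamma_{n-d}\le\sqrt{2/\pi}\,\gamma_m|\mu|,\qquad \sqrt{2/\pi}\,|\mu|\le\Delta c\sqrt k.$$
Hence $\Delta\ge\gamma_d\gamma_{n-d}/\gamma_m$. Finally, $\gamma_j\gamma_{j+1}=\sqrt{j/(j+1)}$ and $\gamma_{j+1}\le1$, so $\gamma_d\gamma_{n-d}\ge d/(d+1)$. Taking $d=\lfloor n/2\rfloor$ gives the last claim. ∎

### C. Proof of Theorem 2

Let $S,T$ have dimensions $d_1\le d_2$ and principal angles $\xi_1,\dots,\xi_{d_1}$. Put
$$\xi=\pi\operatorname{dist}(S,T),\qquad s=\cos\xi,\qquad\sigma=\sin\xi,\qquad a_j=d_j^{-1/2}.$$

**Step 1: an expansion with relative error.** We use the Edgeworth method [4] and check that the error is uniform. Let $Y_1,Y_2$ be an orthonormal basis of the span of $\Pi_S,\Pi_T$. Define $z\in\mathbb R^2$ by
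$$z_j=(2m)^{-1/2}\sum_i(g_i^\top Y_jg_i-\operatorname{tr}Y_j).$$
The event $h(S)\ne h(T)$ says that $z$ lies in a symmetric double wedge of opening $\xi$.

Put $Y=t_1Y_1+t_2Y_2$, so that $\|Y\|_F=|t|$, and put $\eta=\sqrt{2/m}$. The characteristic function of $z$ is
$$\phi(t)=\det(I-i\eta Y)^{-m/2}e^{-i\operatorname{tr}Y/\eta}=\exp\Big(-\frac{|t|^2}2+\sum_{j\ge3}\frac{i^j\eta^{j-2}}j\operatorname{tr}Y^j\Big),$$
where the series converges for $\eta|t|<1$.

The bound $|\operatorname{tr}Y^j|\le|t|^j$ also holds for complex $t$. The sum over $j\ge3$ is therefore analytic and bounded in a complex unit neighborhood of $t$ when $|\eta|$ is at most a small constant times $(1+|t|)^{-3}$. For real arguments, taking the real part keeps the even powers of $\eta$. For large $m$ and $|t|\le m^{1/8}$, Cauchy's estimates give
$$\operatorname{Re}\phi(t)=e^{-|t|^2/2}\Big(1+\frac{\operatorname{tr}Y^4}{2m}-\frac{(\operatorname{tr}Y^3)^2}{9m}+O\big(m^{-2}(1+|t|)^{12}\big)\Big). \tag{6}$$
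The derivatives of the remainder up to order four obey the same bound.

For all real $t$ we have $|\phi(t)|\le(1+2|t|^2/m)^{-m/4}$ and
$$\partial_j\log\phi=-\operatorname{tr}\big(Y(I-i\eta Y)^{-1}Y_j\big).$$
The inverse has operator norm at most one. So the derivatives of $\phi$ up to order four are $O((1+|t|)^4|\phi|)$, and their integrals over $|t|>m^{1/8}$ are $O(m^{-2})$. The same is true of the main term in (6).

By Fourier inversion, the even part of the density of $z$ differs from the inverse transform of that main term by $O(m^{-2}(1+|z|)^{-4})$. Over the double wedge, this error integrates to $O(\xi/m^2)$. All implied constants are absolute.

**Step 2: the first-order term.** Let $u,v$ be standard Gaussian variables with correlation $s$. Step 1 gives
$$\mathbf E[h(S)h(T)]=\mathbf E\Big[\Big(1+\frac{\operatorname{tr}D^4}{2m}+\frac{(\operatorname{tr}D^3)^2}{9m}\Big)\operatorname{sgn}u\operatorname{sgn}v\Big]+O(\xi/m^2), \tag{7}$$
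where $D=a_1\Pi_S\partial_u+a_2\Pi_T\partial_v$ and derivatives are distributional. Expanding the traces,
$$\operatorname{tr}D^3=a_1(\partial_u^3+3s\partial_u^2\partial_v)+a_2(\partial_v^3+3s\partial_u\partial_v^2),$$
$$\operatorname{tr}D^4=a_1^2(\partial_u^4+4s\partial_u^3\partial_v)+a_2^2(\partial_v^4+4s\partial_u\partial_v^3)+a_1a_2\Big(4s+2a_1a_2\sum_i\cos^4\xi_i\Big)\partial_u^2\partial_v^2.$$

Let $I_{jl}=I_{lj}=\frac\pi2\mathbf E[\partial_u^j\operatorname{sgn}u\;\partial_v^l\operatorname{sgn}v]$. Then $I_{00}=\arcsin s$, and Price's identity [19] gives $I_{j+1,l+1}=dI_{jl}/ds$. For even $j\ge2$, conditioning on $u$ gives
$$I_{j0}=-\partial_u^{j-1}\Big[e^{-u^2/2}\int_0^{su/\sigma}e^{-x^2/2}dx\Big]_{u=0}.$$
These formulas yield
$$\sigma^3(I_{40},I_{31},I_{22})=(3s-2s^3,\,-1,\,s),$$
$$\sigma^5(I_{60},I_{51},I_{42},I_{33})=(-15s+20s^3-8s^5,\,3,\,-3s,\,1+2s^2).$$
Substituting in (7), we obtain
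$$\Pr[h(S)\ne h(T)]=\frac1\pi\Big(\xi-\frac Jm\Big)+O(\xi/m^2), \tag{8}$$
where, with $L=3s+23s^3-2s^5\ge0$,
$$18\sigma^5J=-(a_1^2+a_2^2)L+a_1a_2\Big(4+8s^2+36s^4+18s\sigma^2a_1a_2\sum_i\cos^4\xi_i\Big).$$

Put $r=\sqrt{d_1/d_2}\in[s,1]$, $y=a_1a_2=r/d_1$ and $e_i=\sin^2\xi_i$. Since $y\sum e_i=r-s$, the last formula becomes
$$18\sigma^5J=yC(r)+18s\sigma^2y^2\sum_ie_i^2,\qquad C(r)=4+44s^2-(r+1/r)L-18s\sigma^2r. \tag{9}$$
As $\sigma\le\xi$, it remains to prove $0\le J\le\sigma/4$.

**Step 3: bounding $J$.** The $e_i$ are nonnegative, so
$$\frac yr(r-s)^2\le y^2\sum e_i^2\le(r-s)^2.$$
Put $B=18s\sigma^2(r-s)^2$ and
$$q(r)=rC(r)+B=-Lr^2+(4+8s^2+36s^4)r-(3s+5s^3+16s^5).$$
This function is concave, with nonnegative endpoint values
$$q(s)=s\sigma^4(1+2s^2),\qquad q(1)=2(1-s)^3(2+3s+7s^2)\le4\sigma^6.$$
Hence $18\sigma^5J\ge(y/r)q(r)\ge0$.

For the upper bound it suffices to show $yC(r)+B\le\frac92\sigma^6$. From $\frac{r-s}{r+s}\le\frac{1-s}{1+s}$ and $4s\le(1+s)^2$ we get
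$$B\le\tfrac92\sigma^4(r^2-s^2). \tag{10}$$
This settles the case $C(r)\le0$. Assume now that $C(r)>0$.

If $s\le2/5$, then
$$q'(1)\ge4-6s+2s^2(4-23s+18s^2)\ge1.6-0.32\cdot2.32>0.$$
Since $y\le r$ and $q$ is concave, $yC(r)+B\le q(r)\le q(1)\le4\sigma^6$.

If $s>2/5$, then $C(1)=4(1-s)^3(1-3s-s^2)<0$. Thus $r<1$, so $d_2\ge d_1+1$ and
$$y\le y(d_2-d_1)=\frac{1-r^2}r.$$
Maximizing $C(r)/r$ as a quadratic in $1/r$ gives
$$\frac{C(r)}r\le\frac{(2+22s^2)^2}L-L-18s\sigma^2=\sigma^4\Big(2s+\frac{11}{8s}-\frac{\sigma^2(1+38s^2)}{8L}\Big)\le\frac92\sigma^4.$$
The last step holds because the convex function $2s+\frac{11}{8s}$ is below $9/2$ at $s=2/5$ and at $s=1$. Hence $yC(r)\le\frac92\sigma^4(1-r^2)$. Adding (10) completes the proof. ∎

### D. Proof of Theorem 3

Let $U^\pm$ be the open set of subspaces near which $h=\pm1$ almost everywhere. The union $U^+\cup U^-$ is dense in each $G_j$. Its complement consists of the walls and of points in strata of codimension at least two. We represent a line by a unit vector $x$, and its wall normal by a vector $\nu_x\perp x$.

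**Lemma 3.** *Under the hypotheses of Theorem 3, the following hold almost surely.*

*(a) If $S\perp T$, $\dim S+\dim T\le d$, and both lie in $U^+$, then $S\oplus T\in U^+$. The same holds for $U^-$.*

*(b) If $S\in G_d$ is on a wall, then the lines of $S$ outside $U^+\cup U^-$ form a set of dimension at least $d-2$.*

*(c) If $S\in G_d$ and a line $x\in S$ are both on walls, then $\Pi_S^\perp\nu_x\wedge N_Sx=0$.*

*Proof.* (a) Let $R=S\oplus T$. The cosines in (1) for $(S,R)$ and $(T,R)$ have squares summing to one. Hence
$$\operatorname{dist}(S,R)+\operatorname{dist}(R,T)=\tfrac12=\operatorname{dist}(S,T).$$
Exactness gives $\Pr[h(S)=h(T)\ne h(R)]=0$. By Fubini's theorem, almost every $h$ avoids this pattern on almost every orthogonal pair. Applying a small random rotation to a given pair in $U^\pm$ proves (a).

(b) Otherwise, the remaining lines of $S$ form a connected set of full measure. It lies in one of $U^\pm$ and contains an orthonormal basis of $S$. By (a), $S\in U^+\cup U^-$, which is impossible on a wall.

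(c) For $w\in S^\perp$, put
$$T=S\cap x^\perp,\qquad x_t=\mathbb R(x+tw),\qquad S_t=T\oplus x_t. \tag{11}$$
The velocity of $S_t$ at $t=0$ is $wx^\top$. Suppose that $\langle\nu_x,w\rangle\langle N_Sx,w\rangle<0$. Then $(x_t,S_t)\in U^+\times U^-$ for small $t$ of one sign, and $(x_t,S_t)\in U^-\times U^+$ for small $t$ of the other sign.

Fix one $t$ of each sign. An arbitrarily small rotation moves $T$ into $U^+\cup U^-$ and preserves these open conditions. One of the two pairs then contradicts (a). So the two linear functionals of $w$ have a nonnegative product everywhere, and must be linearly dependent. ∎

Fix $h$ satisfying Lemmas 2 and 3.

**Step 1: factoring the gradients.** Let $p$ be the equation of a wall in $G_1$. It is real and irreducible over $\mathbb C$. It is not constant on the unit sphere, so $x\wedge\nabla p\not\equiv0$. Let $\lambda$ be the greatest common divisor of the entries of $x\wedge\nabla p$.

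A polynomial bivector field $\omega$ with $x\wedge\omega=0$ has the form $x\wedge\Psi$, by exactness of the Koszul complex [13, Ch. 17]. Therefore
$$x\wedge\nabla p=\lambda\,x\wedge\Psi \tag{12}$$
for a homogeneous polynomial vector field $\Psi$. The entries of $x\wedge\Psi$ are coprime, so their common complex zeros have codimension at least two.

**Step 2: generic sections.** Let $\Sigma$ be the complex Zariski closure of the strata of $G_1$ of codimension at least two. Consider flags $W_2\subset W_3\subset W_{d+1}$, indexed by dimension. A nonempty Zariski open set of complex flags, which we call *good*, has the following properties for all of the finitely many $p$.

(i) The restriction $p|_{W_3}$ is irreducible, and $\lambda|_{W_3}\ne0$.

(ii) No line of $W_2$ belongs to $\Sigma$.

(iii) $\Psi(x)\notin W_{d+1}$ for every nonzero $x\in W_2$.

Property (i) follows from Bertini's theorem: a general plane section of a reduced irreducible projective hypersurface is reduced and irreducible [16]. Property (ii) holds because $\Sigma$ has codimension at least two.

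For (iii), consider a flag together with a line $x$ of $W_2$. The condition $x\wedge\Psi(x)=0$ has codimension at least two. Away from it, the condition $\Psi(x)\in W_{d+1}$ has codimension $n-d-1\ge2$. Forgetting $x$ lowers codimension by at most one, so (iii) holds for a general flag.

We claim that every $S\in G_d$ outside a set of dimension at most $k-2$ satisfies $W_3\subset S\subset W_{d+1}$ for some real good flag. The exceptional $S$ form a semialgebraic set. If the claim fails, this set contains a piece of a smooth hypersurface. Let $N\ne0$ be its normal at a point $S$, and choose unit vectors $x\in S$, $w\in S^\perp$ with $\langle Nx,w\rangle\ne0$.

The curve $S_t$ in (11) crosses this hypersurface transversally. Choose $W_2\subset W_3\subset S\cap x^\perp$ and $W_{d+1}=S\oplus\mathbb Rw$, so that the whole curve lies between $W_3$ and $W_{d+1}$. Real good flags are dense, so a small rotation makes this flag good. The rotated curve still meets the hypersurface, a contradiction. This proves the claim.

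Walls have dimension $k-1$. Thus almost every wall point $S$ lies within a good flag, and has $\operatorname{rank}N_S=d$. Fix such an $S$ and put $N=N_S$. We have three consequences.

- By (i), $p|_S$ is irreducible and $\lambda|_S\ne0$.
- By (ii), the lines of $S$ in $\Sigma$ have dimension at most $d-3$, since a complex projective hypersurface meets every projective line.
- By (iii), the entries of $\Pi_S^\perp\Psi|_S$ are coprime and not all zero, since a nonconstant common factor would vanish on a complex line of $W_2$.

**Step 3: $\Psi$ is linear.** By Lemma 3(b) and the bound on $\Sigma$, some wall of $G_1$ contains a $(d-2)$-dimensional set of lines of $S$. Let $p$ be its equation. This set is Zariski dense in the irreducible hypersurface $p|_S=0$.

On the wall, $\nabla p(x)$ is a multiple of $\nu_x$. By Lemma 3(c), $p|_S$ therefore divides every entry of $\Pi_S^\perp\nabla p(x)\wedge Nx$. These entries have the same degree as $p$, so
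$$\Pi_S^\perp\nabla p(x)\wedge Nx=p(x)\,\omega_0\qquad(x\in S)$$
for a constant bivector $\omega_0$. Taking the wedge product with $Nx$ gives $\omega_0\wedge Nx=0$ for all $x\in S$. Since $\operatorname{rank}N\ge3$, we get $\omega_0=0$.

By (12), $\Pi_S^\perp\nabla p=\lambda\Pi_S^\perp\Psi$ on $S$. So the polynomial vectors $\Pi_S^\perp\Psi(x)$ and $Nx$ are parallel on $S$. Each has coprime entries, so they differ by a nonzero constant factor. Hence $\Psi$ has degree one. Writing $\Psi(x)=Ax$, we see that $N$ is a nonzero multiple of $\Pi_S^\perp A\Pi_S$.

**Step 4: $A$ is symmetric.** Put $\theta=\langle Ax,dx\rangle$ and $\tau=\langle x,dx\rangle$. Away from the origin, (12) says that $dp=\lambda\theta+\lambda'\tau$ for a smooth function $\lambda'$. Take the exterior derivative and then the wedge product with $\theta\wedge\tau$. Since $\lambda\not\equiv0$, this gives
$$\beta\wedge\theta\wedge\tau=0, \tag{13}$$
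where $\beta=d\theta$. The two-form $\beta$ is constant, and it vanishes exactly when $A$ is symmetric.

Suppose that $\beta\ne0$. At a point with $x\wedge Ax\ne0$, equation (13) shows that $\beta$ restricts to zero on $\{x,Ax\}^\perp$. Thus $\beta$ has rank at most four, and its kernel $E$ has codimension at most four.

Evaluate (13) on two vectors on which $\beta$ is nonzero and two arbitrary vectors of $E$. We obtain $\Pi_EAx\wedge\Pi_Ex=0$ for all $x$. The entries of $\Pi_Ex$ are coprime, so $\Pi_EA=c'\Pi_E$ for a constant $c'$. Then $A-c'I$ has rank at most four. But $N$ is a multiple of $\Pi_S^\perp(A-c'I)\Pi_S$ and has rank $d\ge5$, a contradiction.

**Step 5: identifying the walls.** For a tangent vector $u\perp x$ to the chosen wall of $G_1$,
$$0=dp(u)=\lambda(x)\langle Ax,u\rangle.$$
Since $\deg\lambda=\deg p-2$, the polynomial $\lambda$ is nonzero on a dense subset of this wall. So $x^\top Ax$ is constant on its unit vectors. Subtract that multiple of $I$ from $A$, which leaves $\Pi_S^\perp A\Pi_S$ unchanged. Now $p$ divides the nonzero quadratic $x^\top Ax$, and $\deg p\ge2$. The two polynomials are therefore proportional.

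There are finitely many equations $p$. On a given wall of $G_d$, one matrix $A$ thus serves for a set of $S$ of positive measure. The gradient of $\operatorname{tr}(A\Pi_S)$ is $2\Pi_S^\perp A\Pi_S$. Since the wall is connected and analytic, this gradient is normal along the whole wall and nonzero almost everywhere on it. ∎

### E. Proof of Theorem 4

If $h$ has no wall in $G_d$, it is constant almost everywhere there. A uniformly random orthogonal pair in $G_d$ is separated with probability $\kappa/2$. Hence $h$ has a wall in $G_d$ with probability at least $\kappa/2$.

Take such a wall, and let $A$ be its matrix from Theorem 3. Let $\ell$ be the transcendence degree of the ratios of entries of $A$ over a fixed countable field $\mathbb K_0$. At almost every point of the wall, the ratios of entries of $N_S$ are rational functions of these ratios and of $\Pi_S$. The entries of $\Pi_S$ contribute transcendence degree at most $k$. Lemma 2 gives $2k-1\le\ell+k$, that is,
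$$\ell\ge k-1. \tag{14}$$

The leaves of the tree for lines partition the unit sphere into finitely many cells. A wall point cannot be interior to a cell. So the boundary of some cell contains an $(n-2)$-dimensional part of the wall with equation $x^\top Ax$. Let $\mathbb K$ be the field generated by the constants on the path to that leaf.

The cone over the boundary of this cell is definable over $\mathbb K$ and has empty interior. By quantifier elimination, it lies in the zero set of a nonzero polynomial $F\in\mathbb K[x]$. The irreducible polynomial $x^\top Ax$ then divides $F$. Every complex factor of $F$ is proportional to a polynomial over the algebraic closure of $\mathbb K$. Thus the ratios of entries of $A$ are algebraic over $\mathbb K$.

By (14) with $\mathbb K_0=\mathbb Q$, the path loads at least $k-1$ constants. The cell is nonempty, so some line follows this path. This proves part 1.

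For part 2, let $h_1,\dots,h_b$ be independent draws. Let $\mathbb K_i$ be the field generated by the coefficient ratios of the equations of all walls of $h_1,\dots,h_i$ in $G_1$. Condition on $h_1,\dots,h_{i-1}$ and apply (14) over $\mathbb K_{i-1}$. With probability at least $\kappa/2$, the extension $\mathbb K_i/\mathbb K_{i-1}$ has transcendence degree at least $k-1$.

The expected transcendence degree of $\mathbb K_b$ over $\mathbb Q$ is therefore at least $\frac\kappa2b(k-1)$. By the cell argument above, every element of $\mathbb K_b$ is algebraic over the field generated by the constants of any tree that computes all $b$ bits on lines. The number of distinct constants is at least this transcendence degree. ∎
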